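# Backward Estimation of Dynamic Treatment Assignment Rules without the First-Best Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward empirical welfare maximization estimates a dynamic treatment regime one stage at a time. Its guarantees assume that the policy class contains the first-best rules. We ask whether this assumption can be dropped by running the recursion over larger working classes, when the aim is only to match the best regime in the original class. Decision lists built from the original rules achieve regret $(\log n/n)^{1/3}$ with no restriction on treatment effects. The exponent is optimal: if the first-stage class is infinite and uniform rules are allowed, every choice of working classes has worst-case regret at least of order $n^{-1/3}$. Replacing each maximization by one draw from a logit distribution over lists lowers the regret to $(\log n/n)^{1/2}$, the minimax rate up to the logarithm. The resulting regime assigns treatment deterministically, and its guarantee holds after every feasible choice of earlier rules. With a suitable penalty, it stays in the original class with high probability whenever the first-best assumption is true.

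## 1 Introduction

Multi-stage programs often have more than one decision maker. The office that assigns the second course of a training program inherits participants selected by another office. A school inherits pupils placed under an earlier administration. A rule for a late stage is most useful if it performs well whichever policy came before it. Backward induction is the usual way to obtain such rules.

Policy constraints interfere with this logic. Sakaguchi (2025) studies dynamic empirical welfare maximization (DEWM) over a constrained class $\mathcal G=\mathcal G_1\times\cdots\times\mathcal G_T$ of dynamic treatment regimes (DTRs). Maximizing over all stages simultaneously gives regret of order $n^{-1/2}$. Backward DEWM attains this rate if every class after the first contains the first-best rule, and it can be inconsistent otherwise. A constrained late-stage rule must compromise among all the histories in the experiment, including those that a good policy never produces.

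A natural remedy is to enlarge the later classes as the sample grows. Approximating an arbitrary first-best rule can be arbitrarily slow, but the analyst only needs to match the best regime in $\mathcal G$. This paper asks how well backward induction can do that when nothing is assumed about the first-best. We obtain three results.

First, enlargement works. Backward DEWM over decision lists assembled from the rules in $\mathcal G$ has regret $O((\log n/n)^{1/3})$. The exponent depends on neither the number of covariates nor the number of stages.

Second, no enlargement gives a better exponent. Suppose that $\mathcal G_1$ is infinite and that each stage allows the two uniform rules. Then backward DEWM has worst-case regret at least of order $n^{-1/3}$ for every sequence of working classes, even one chosen after seeing the covariates. A class flexible enough to serve every small group that an earlier rule might select must overfit on large groups. Penalizing the length of the lists does not remove the difficulty.

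Third, a small amount of noise in the optimization removes it. At each stage, *logit backward DEWM* draws one list with probability proportional to the exponential of its penalized empirical criterion. Its regret is $O((\log n/n)^{1/2})$.

Both upper bounds hold for a stronger loss, the *continuation regret*, which evaluates the later rules after every choice of earlier rules from $\mathcal G$. Table 1 summarizes the results.

**Table 1.** Worst-case rates without the first-best assumption, omitting logarithms.

| Method | Regret | Continuation regret |
|---|---|---|
| Simultaneous DEWM over $\mathcal G$ | $n^{-1/2}$ | need not vanish |
| Backward DEWM over $\mathcal G$ | need not vanish | need not vanish |
| Backward DEWM over the best working classes | $n^{-1/3}$ | $n^{-1/3}$ |
| Logit backward DEWM | $n^{-1/2}$ | $n^{-1/2}$ |

### Related Literature

The framework is that of Sakaguchi (2025), who extends Kitagawa and Tetenov (2018) to several stages. Sakaguchi (2026) develops a doubly robust backward method under a correct-specification condition, and discusses sieves under approximate specification. Zhao et al. (2015) use kernel classes, with rates that depend on regularity of the optimal rules. In reinforcement learning, the corresponding algorithm is policy search by dynamic programming (Bagnell et al., 2003). Krishnamurthy et al. (2025) show that it can fail without a completeness condition on the policy class. Our upper bounds need no condition of these kinds, and our lower bound covers all working classes at once.

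Each of our backward steps is a problem of multi-group learning, in which one rule must compete with a benchmark class on many overlapping subpopulations (Blum and Lykouris, 2020; Rothblum and Yona, 2021). The device of prepending a group-specific rule to a list comes from Tosh and Hsu (2022) and Globus-Harris et al. (2022). Tosh and Hsu obtain a cube-root rate for greedy lists and a square-root rate for a randomized aggregate produced by online learning. Zhang et al. (2026) improve the rate for lists to $n^{-2/5}$ using ideas from differential privacy. Noarov and Roth (2026) derandomize aggregate predictors for related guarantees. We attain the square-root rate with a single list at each stage, selected through an ordinary welfare criterion.

The logit draw is the exponential mechanism of McSherry and Talwar (2007). Its protection against overfitting is due to Dwork et al. (2015), and we use the posterior argument of Jung et al. (2020). Kitagawa et al. (2022) study exponential weighting in static treatment choice. Our additional observation is that closure under prepending controls the optimization error of a logit draw regardless of the length of the list drawn.

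### Structure of the Paper

Section 2 sets up the problem. Section 3 determines the best rate for exact backward maximization. Section 4 studies the logit method, and Section 5 concludes. Proofs are in the appendices.

## 2 Setup

### 2.1 Dynamic Treatment Framework

There are $T\ge2$ stages. At stage $t$, covariates $X_t$ are recorded, a treatment $D_t\in\{0,1\}$ is assigned, and an outcome $Y_t$ follows. Write $a_{s:t}=(a_s,\dots,a_t)$. The history is $H_t=(X_{1:t},D_{1:t-1},Y_{1:t-1})$. The observed variables are the potential variables $Y_t(d_{1:t})$ and $X_t(d_{1:t-1})$ evaluated at the assigned treatments.

We observe i.i.d. trajectories $Z_1,\dots,Z_n$ from an experiment with known propensity scores $e_t(d,h)=\Pr(D_t=d\mid H_t=h)$. Population and sample means are written $P\phi$ and $P_n\phi$. All suprema and selections are assumed measurable.

A rule for stage $t$ maps histories to treatments. Given the class $\mathcal G_t$, call $d$ *admissible* at $h$ if $g_t(h)=d$ for some $g_t\in\mathcal G_t$. A rule is admissible if it always chooses an admissible treatment.

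**Assumption 2.1 (Sequential Independence).** Given $H_t$, the treatment $D_t$ is independent of the potential outcomes from stage $t$ onward and the potential covariates after stage $t$.

**Assumption 2.2 (Bounded Outcomes).** $|Y_t(d_{1:t})|\le M_t$ for all $t$ and $d_{1:t}$.

**Assumption 2.3 (VC-class).** Each $\mathcal G_t$ has VC-dimension at most $v_t$, where $1\le v_t<\infty$.

**Assumption 2.4 (Overlap).** There are $\kappa_t\in(0,1]$ such that $e_t(d,h)\ge\kappa_t$ whenever $d$ is admissible at $h$.

Welfare weights are absorbed into the outcomes. Throughout, set
$$M=\sum_tM_t,\qquad V=\sum_tv_t,\qquad \kappa=\prod_t\kappa_t,\qquad b=M/\kappa .$$

### 2.2 Dynamic Treatment Choice Problem

The welfare $W(f)$ of a DTR $f=f_{1:T}$ is the mean of $\sum_tY_t$ when treatment follows $f$. Its regret is $W^*_{\mathcal G}-W(f)$, where $W^*_{\mathcal G}=\sup_{g\in\mathcal G}W(g)$. Its **continuation regret** is
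$$\mathcal R(f)=\max_{1\le t\le T}\ \sup_{g\in\mathcal G}\ \{W(g)-W(g_{1:t-1},f_{t:T})\}.$$
The term for $t=1$ is the ordinary regret. If $\mathcal R(f)\le\varepsilon$, an administrator who takes over at any stage, from any regime in $\mathcal G$, can switch to $f$ and come within $\varepsilon$ of the best continuation in $\mathcal G$.

**Example 2.1.** Let $T=2$, let each $\mathcal G_t$ consist of the two constant rules, and let $Y_1=0$ and $Y_2(d_1,d_2)=1\{d_1=d_2\}$. Every member of $\mathcal G$, including the simultaneous estimate, has continuation regret one. The second-stage rule that repeats the first treatment has continuation regret zero. Small continuation regret can thus require leaving $\mathcal G$.

We say that the *first-best assumption* holds if there are $g_t^*\in\mathcal G_t$, $t\ge2$, with the following property. For every $t\ge2$, the continuation $g^*_{t:T}$ maximizes the conditional mean of $\sum_{s\ge t}Y_s$ given $H_t$, almost surely, among admissible continuations. The assumption of that name in Sakaguchi (2025) implies this one. We impose it only in Theorem 4.1(iii).

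## 3 Backward DEWM over Working Classes

### 3.1 Method

Define $\omega_s=\prod_{r\le s}\max\{e_r(D_r,H_r),\kappa_r\}^{-1}$ and
$$\psi_t(f_{t:T})=\sum_{s=t}^T\omega_sY_s\prod_{r=t}^s1\{D_r=f_r(H_r)\},\qquad U_t=P\psi_t,\qquad U_{nt}=P_n\psi_t .$$
For admissible $f$, inverse probability weighting gives
$$W(f)=U_1(f),\qquad P|\psi_1(f)|\le M,\qquad |\psi_t(f_{t:T})|\le b. \tag{1}$$
We write $W_n=U_{n1}$.

Given working classes $\mathcal F_1,\dots,\mathcal F_T$, backward DEWM computes, for $t=T,\dots,1$,
$$\hat f_t\in\arg\max_{f_t\in\mathcal F_t}U_{nt}(f_t,\hat f_{t+1:T}). \tag{2}$$
This is the criterion of Sakaguchi (2025) with each observation also weighted by $\omega_{t-1}$. The two criteria have the same maximizers when treatments are assigned by fair coins.

Our working classes are built from $\mathcal G$. A **clause** for stage $t$ is a tuple $g_{1:t}\in\mathcal G_1\times\cdots\times\mathcal G_t$, read as follows:

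> If the individual's earlier treatments agree with $g_1,\dots,g_{t-1}$, assign treatment by $g_t$.

A **list** $\ell$ is a finite sequence of clauses followed by a default rule from $\mathcal G_t$. The first clause that applies determines treatment, and the default is used if none applies. Let $|\ell|$ be the number of clauses, and let $g_{1:t}\triangleright\ell$ be the list with the clause $g_{1:t}$ placed in front. Let $\mathcal L_t^k$ be the set of stage-$t$ lists with $|\ell|\le k$.

Lists are admissible. They therefore preserve restrictions on which treatments may follow which histories, such as those in stopping and one-shot problems. At stage 1 every clause applies, so a list acts as a member of $\mathcal G_1$.

### 3.2 Statistical Properties

**Theorem 3.1.** *Under Assumptions 2.1–2.4, backward DEWM with $\mathcal F_t=\mathcal L_t^k$ satisfies*
$$E[\mathcal R(\hat f)]\le\frac{2Tb}{k+1}+Cb\sqrt{\frac{TV(k+1)\log(2n)}{n}}$$
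*for a universal constant $C$. With $k+1=\lceil(n/(V\log 2n))^{1/3}\rceil$, the expected continuation regret is $O\big(Tb\,(V\log(2n)/n)^{1/3}\big)$. If $\mathcal G_1,\dots,\mathcal G_{T-1}$ are finite and $k=\prod_{t<T}|\mathcal G_t|$, the first term can be omitted.*

*Proof.* See Appendix A.

With finitely many earlier policies, a fixed enlargement restores the rate $n^{-1/2}$. The next theorem shows that this fails once $\mathcal G_1$ is infinite, even if it consists only of thresholds on one covariate.

**Assumption 3.1.** Each $\mathcal G_t$ contains both constant rules, and $\mathcal G_1$ is infinite. There are $q\ge1$ values of $X_T$ such that every assignment of treatments to these values is made by some rule in $\mathcal G_T$ that ignores the rest of the history.

The constant rules already give $q=1$. Linear rules with $k$ current covariates give $q=k+1$.

Let $\mathcal P$ be the set of distributions in which treatments are independent fair coins, $Y_t=0$ for $t<T$, and $|Y_T|\le1$.

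**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Let $\mathcal F_T$ be any class of rules, chosen in any way from $n$, the observed histories $H_{1T},\dots,H_{nT}$, and independent randomization. Let $\hat f_T$ be any maximizer of $U_{nT}$ over $\mathcal F_T$, and let $\hat f_1,\dots,\hat f_{T-1}$ be arbitrary estimators. For all $n\ge n_0(T,q)$,*
$$\sup_{P\in\mathcal P}E\big[W^*_{\mathcal G}-W(\hat f)\big]\ge c\left(\frac{2^Tq}{n}\right)^{1/3},$$
*where $c>0$ is universal. This remains true if the supremum is restricted to distributions under which some member of $\mathcal G$ is optimal among all DTRs.*

*Proof.* See Appendix B.

The proof divides the population into $m$ groups. If the working class cannot fit arbitrary patterns across them, histories that the optimal regime never visits can force an error on the one group that matters. This costs order $1/m$. If the class can fit such patterns, it also fits noise, at a cost of order $\sqrt{m/n}$. The two costs agree when $m$ is of order $n^{1/3}$.

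Theorem 3.2 does not allow the class to be selected using the final outcomes. The usual way to make such a selection is a complexity penalty (Mbakop and Tabord-Meehan, 2021). A penalty on list length meets the same barrier.

**Theorem 3.3.** *Let $T=2$, let $\mathcal G_1$ be the linear rules on $\mathbb R^3$, and let $\mathcal G_2$ be the constant rules. For any nonrandom $\lambda_n\ge0$, let $\hat f_2$ maximize $U_{n2}(\ell)-\lambda_n|\ell|$ over all lists, and let $\hat f_1$ be arbitrary. There are universal constants $c>0$ and $n_0$ such that, for $n\ge n_0$,*
$$\sup_{P\in\mathcal P}E\big[W^*_{\mathcal G}-W(\hat f)\big]\ge cn^{-1/3}.$$

*Proof.* See Appendix B.

Once a clause has paid its penalty by capturing a real effect, its boundary can adjust to noise at no further charge.

## 4 Logit Backward DEWM

### 4.1 Method

For notational convenience, suppose that there are $2n$ observations, and set $n$ of them aside. For each $t$, form $\tilde{\mathcal G}_t\subseteq\mathcal G_t$ by keeping one rule for each distinct assignment that $\mathcal G_t$ makes to the histories set aside. Let $\tilde{\mathcal L}_t$ be the set of lists of all lengths built from these finite classes. Different sequences of clauses count as different lists, even when they define the same rule.

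Compute $U_{nt}$ from the other $n$ observations. For $t=T,\dots,1$, draw one list $\hat f_t\in\tilde{\mathcal L}_t$ with
$$\Pr(\hat f_t=\ell\mid\text{data},\hat f_{t+1:T})\ \propto\ \exp\left\{\frac{U_{nt}(\ell,\hat f_{t+1:T})-\lambda|\ell|}{\tau}\right\}. \tag{3}$$
For a confidence parameter $\delta\in(0,1)$, set
$$\Lambda=V\log(2n+1)+\log\frac{20T}{\delta},\qquad \varepsilon=M\sqrt{\frac{\Lambda}{n\kappa}},\qquad \tau=\frac{\varepsilon}{\Lambda},$$
and choose any $\lambda\ge2\varepsilon$. Each list is drawn once, so the regime that is implemented involves no lottery.

### 4.2 Statistical Properties

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.4 hold and $n\kappa\ge144T^2\Lambda$. Then (3) defines a probability distribution, and the following hold with probability at least $1-\delta$.*

*(i) $\mathcal R(\hat f)\le T(\lambda+15\varepsilon)$. In particular, for $\lambda=2\varepsilon$,*
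$$\mathcal R(\hat f)\le17\,TM\sqrt{\frac{V\log(2n+1)+\log(20T/\delta)}{n\kappa}} .$$

*(ii) Every list has at most $3b/\varepsilon$ clauses.*

*(iii) If $\lambda\ge6T\varepsilon/\sqrt\kappa$ and the first-best assumption holds, then $\hat f\in\mathcal G$.*

*Proof.* See Appendix C.

Taking $\delta=1/n$ gives expected regret $O((\log n/n)^{1/2})$ for either $\lambda=2\varepsilon$ or $\lambda=6T\varepsilon/\sqrt\kappa$. Up to the logarithm, this matches the $n^{-1/2}$ minimax lower bound of Kitagawa and Tetenov (2018) and Sakaguchi (2025). With the larger penalty, the analyst need not know whether the first-best assumption holds. The rate is the same in both cases, and with high probability the estimate leaves $\mathcal G$ only if the assumption fails.

**Remark 4.2 (Overlap).** Consider a final outcome and fair-coin assignment. Apart from polynomial factors in $T$, the bounds of Sakaguchi (2025) grow as $2^T$ for the simultaneous method and as $4^T$ for the backward method. With $\lambda=2\varepsilon$, ours grows as $2^{T/2}$. This is the dependence known for joint maximization with importance weights (see Jia et al., 2023), and here it holds after all earlier policies at once.

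**Remark 4.3 (List Length).** The order $1/\varepsilon$ in part (ii) is necessary for continuation regret of order $\varepsilon$. Let $T=2$, with linear first-stage rules and constant second-stage rules. Let $X_1$ be uniform on the vertices of a regular $m$-gon, with $m$ even. At vertex $j$, let the outcome be one if $d_1=1$ and $d_2\equiv j\pmod 2$, and zero otherwise. A linear rule can treat any single vertex, so $\mathcal R(f)<1/m$ forces $f_2$ to alternate around the polygon when $d_1=1$. Each clause adds at most two changes of treatment, so $m/2$ clauses are needed.

**Remark 4.4 (Computation).** These results are statistical. A clause involves the classes of all earlier stages, and we do not claim that (2) or (3) over lists is cheaper than simultaneous maximization. The advantage over the simultaneous method is the control of continuation regret, which Example 2.1 shows to be unavailable within $\mathcal G$.

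## 5 Conclusion

Backward induction can compete with a constrained class of regimes without any assumption on the first-best. Under Assumption 3.1, the best regret exponent for exact maximization over working classes is $1/3$. A logit draw from decision lists raises it to $1/2$. We have not determined whether the logarithmic factors can be removed, or for which policy classes the draw can be implemented efficiently.

## References

Bagnell, J. A., S. Kakade, A. Ng, and J. Schneider (2003). Policy search by dynamic programming. *NeurIPS*.

Blum, A., and T. Lykouris (2020). Advancing subgroup fairness via sleeping experts. *ITCS*.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

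Globus-Harris, I., M. Kearns, and A. Roth (2022). An algorithmic framework for bias bounties. *FAccT*.

Jia, Z., G. Li, A. Rakhlin, A. Sekhari, and N. Srebro (2023). When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.

Jung, C., K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.

Kitagawa, T., H. Lopez, and J. Rowley (2022). Stochastic treatment choice with empirical welfare updating. Preprint.

Kitagawa, T., and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Krishnamurthy, A., G. Li, and A. Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

Li, G., P. Kamath, D. Foster, and N. Srebro (2022). Understanding the eluder dimension. *NeurIPS*.

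Mbakop, E., and M. Tabord-Meehan (2021). Model selection for treatment choice: Penalized welfare maximization. *Econometrica* 89.

McSherry, F., and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.

Noarov, G., and A. Roth (2026). Optimal deterministic multicalibration and omniprediction. Preprint.

Rothblum, G., and G. Yona (2021). Multi-group agnostic PAC learnability. *ICML*.

Sakaguchi, S. (2025). Estimation of optimal dynamic treatment assignment rules under policy constraints. *Quantitative Economics* 16. arXiv:2106.05031.

Sakaguchi, S. (2026). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

Tosh, C., and D. Hsu (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.

Zhang, L., D. Hsu, and S. Balakrishnan (2026). ShakyPrepend: A multi-group learner with improved sample complexity. Preprint.

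Zhao, Y.-Q., D. Zeng, E. Laber, and M. Kosorok (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *Journal of the American Statistical Association* 110.

# Appendix

## A Proof of Theorem 3.1

For a DTR $f$ made of lists, define the empirical gain from prepending a clause at stage $s$:
$$G_s(g_{1:s};f)=U_{ns}(g_{1:s}\triangleright f_s,\ f_{s+1:T})-U_{ns}(f_{s:T}).$$
Both upper bounds rest on the following form of the usual performance-difference identity.

**Lemma A.1.** *For all $g\in\mathcal G$ and all $t$,*
$$W_n(g)-W_n(g_{1:t-1},f_{t:T})=\sum_{s=t}^TG_s(g_{1:s};f).$$

*Proof.* Let $I_s=\prod_{r<s}1\{D_r=g_r(H_r)\}$. On every trajectory, the two differences
$$\psi_1(g_{1:s},f_{s+1:T})-\psi_1(g_{1:s-1},f_{s:T}),\qquad \psi_s(g_{1:s}\triangleright f_s,f_{s+1:T})-\psi_s(f_{s:T})$$
both equal $I_s\{\psi_s(g_s,f_{s+1:T})-\psi_s(f_{s:T})\}$. Take sample means and sum over $s\ge t$. ∎

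*Proof of Theorem 3.1.* Fix $s$ and a clause $g_{1:s}$. If $g_{1:s}\triangleright\hat f_s$ has at most $k$ clauses, then $G_s(g_{1:s};\hat f)\le0$ by (2).

Otherwise it has $k+1$ clauses. One of them is the first to apply for at most $n/(k+1)$ observations. Deleting that clause gives a member of $\mathcal L_s^k$ and changes $U_{ns}$ by at most $2b/(k+1)$. In both cases, $G_s(g_{1:s};\hat f)\le2b/(k+1)$.

If $k=\prod_{t<T}|\mathcal G_t|$, two of any $k+1$ clauses have the same condition. The later one can be deleted at no cost, so $G_s\le0$.

Let $\mathcal L=\prod_t\mathcal L_t^k$. It contains every DTR of the form $(g_{1:t-1},\hat f_{t:T})$, as well as $\mathcal G$. Lemma A.1 gives
$$\mathcal R(\hat f)\le\frac{2Tb}{k+1}+2\sup_{f\in\mathcal L}|W_n(f)-W(f)|,$$
without the first term in the finite case.

By Sauer's lemma, a clause or default has at most $(n+1)^V$ behaviors on the sample. Shorter lists can be padded with clauses that prescribe the default rule. Hence $\psi_1(f)$, $f\in\mathcal L$, has at most $N=(n+1)^{TV(k+1)}$ distinct vectors of sample values. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by $2b\sqrt{2\log(2N)/n}$. This proves the inequality.

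The stated rate follows by substitution when $n\ge V\log2n$, and from $\mathcal R\le2M$ otherwise. ∎

## B Proofs of Theorems 3.2 and 3.3

The first lemma is the standard fact that an infinite class has infinite eluder dimension (see Li et al., 2022).

**Lemma B.1.** *Let $\mathcal G_1$ be infinite. For every $m$, there are $a\in\{0,1\}$, distinct points $x_1,\dots,x_m$, and rules $g^1,\dots,g^m\in\mathcal G_1$ such that $g^j(x_j)=a$ and $g^j(x_i)\ne a$ for $i<j$.*

*Proof.* Start with $\mathcal G_1$. At step $j$, choose a point $x_j$ at which two members of the current infinite class disagree. Split the class by its value at $x_j$. Retain an infinite part, on which the value is $a_j$, and choose $g^j$ from the other part. Then $g^j(x_i)=a_i$ for $i<j$, while $g^j(x_j)=1-a_j$. After $2m$ steps, keep $m$ indices with a common value of $a_j$. ∎

In the rest of this appendix, last-stage treatments are coded as $\pm1$. For nonempty $F\subseteq\{\pm1\}^J$ and independent fair signs $\sigma_\alpha$, define
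$$\Phi(w)=E_\sigma\max_{f\in F}\sum_{\alpha=1}^Jw_\alpha\sigma_\alpha f_\alpha,\qquad \rho(F)=\frac{\Phi(1,\dots,1)}{J}.$$
The function $\Phi$ is convex, positively homogeneous, and even in each coordinate. It is therefore nondecreasing in each coordinate on $\mathbb R_+^J$.

**Lemma B.2.** *Let $\bar N\ge1$ and $\eta=1/(300\sqrt{\bar N})$. For $\alpha=1,\dots,J$, let $S_\alpha$ be a sum of $N_\alpha\in[\bar N,3\bar N]$ signs, all independent with mean $\eta$. Suppose that $\rho(F)\ge1/12$ and that a random $\hat f\in\{\pm1\}^J$ satisfies $\langle S,\hat f\rangle\ge\max_{f\in F}\langle S,f\rangle$. Then $K=\#\{\alpha:\hat f_\alpha=-1\}$ satisfies $EK\ge J/19200$.*

*Proof.* Couple each sign $\zeta$ with a fair sign $\zeta^0$, independently across signs, so that $E|\zeta-\zeta^0|=\eta$. Let $S^0$ be the corresponding sums. Then
$$\langle S^0,\hat f\rangle\ge\max_{f\in F}\langle S^0,f\rangle-2\|S-S^0\|_1 .$$
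The $S^0_\alpha$ are independent and symmetric. Hölder's inequality and $E(S^0_\alpha)^4\le3N_\alpha^2$ give $E|S^0_\alpha|\ge\sqrt{N_\alpha/3}$. By Jensen's inequality and the monotonicity of $\Phi$,
$$E\langle S^0,\hat f\rangle\ge\sqrt{\bar N/3}\,J\rho(F)-6\bar NJ\eta\ge J\sqrt{\bar N}/40 .$$
Since $ES^0_\alpha=0$, the Cauchy–Schwarz inequality also gives
$$E\langle S^0,\hat f\rangle=E\sum_\alpha S^0_\alpha(\hat f_\alpha-1)\le2\sqrt{3\bar NJ\,EK}.$$
Comparing the two bounds proves the lemma. ∎

*Proof of Theorem 3.2.* Set
$$m=\left\lceil\left(\frac{n}{2^Tq}\right)^{1/3}\right\rceil,\qquad J=mq,\qquad \bar N=\frac{n}{2^TJ}.$$
Then $\bar N\le m^2$, and $\bar N/m^2\to1$ as $n\to\infty$.

Let $X_1$ be uniform on the points of Lemma B.1. Independently, let $X_T$ be uniform on the values $z_1,\dots,z_q$ of Assumption 3.1. All other covariates are constant.

*Cell* $\alpha=(j,l)$ is the history with $X_1=x_j$, $X_T=z_l$, and $D_{1:T-1}=(a,0,\dots,0)$. The cells with first index $j$ form *block* $j$. The outcome is zero outside the cells. The number $N_\alpha$ of observations in a cell has mean $2\bar N$.

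Let $F\subseteq\{\pm1\}^J$ be the restriction of $\mathcal F_T$ to the cells. The joint law of $F$ and the histories is the same under every distribution used below. We distinguish two cases.

*Case 1: $\Pr\{\rho(F)\ge1/12\}\ge1/2$.* In every cell, let $Y_T=d_T\zeta$, where $\zeta$ is an independent sign with the mean $\eta$ of Lemma B.2. The constant DTR $(a,0,\dots,0,+1)$ has welfare $\eta$ and is optimal among all DTRs. If $\hat f_T$ assigns $-1$ to $K$ cells, its regret is at least $\eta K/J$, whatever the earlier rules are.

Let $S_\alpha$ be the sum of the $\zeta$'s in cell $\alpha$. Because
$$1\{D_T=f_\alpha\}D_T\zeta=(D_T\zeta+f_\alpha\zeta)/2,$$
the estimate maximizes $\langle S,f\rangle$ over $F$. By the Chernoff bound, all $N_\alpha$ lie in $[\bar N,3\bar N]$ with probability tending to one. Thus, for large $n$, Lemma B.2 applies conditionally on $F$ and the histories with probability at least $1/4$. The expected regret is at least $\eta/76800\ge c_1/m$, for a universal $c_1>0$.

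*Case 2: $\Pr\{\rho(F)<1/12\}>1/2$.* For $j\le m$ and $\sigma\in\{\pm1\}^J$, define $P_{j,\sigma}$ by setting, in cell $\alpha$,
$$Y_T=\begin{cases}-1\{d_T\ne\sigma_\alpha\}&\text{in blocks before }j,\\[2pt] \tfrac16\,1\{d_T=\sigma_\alpha\}&\text{in block }j,\\[2pt] 0&\text{in blocks after }j.\end{cases}$$
Consider the member of $\mathcal G$ that uses $g^j$, then zeros, and finally assigns $\sigma_{(j,l)}$ at $z_l$. It avoids all blocks before $j$ and gives every individual the largest possible outcome. Each cell of block $j$ at which $\hat f_T$ differs from $\sigma$ therefore contributes $1/(6J)$ to the regret.

Draw $\sigma$ uniformly, and use the same covariates, treatments, and randomization for all $j$. Let $N^\pm_\alpha$ count the observations in cell $\alpha$ with $D_T=\pm\sigma_\alpha$. Since the last treatments are fair coins, $\sigma$ is independent of $(F,N^+,N^-)$.

For large $n$, with probability at least $1/4$, we have $\rho(F)<1/12$ and $N^\pm_\alpha\in[\bar N/2,3\bar N/2]$ for all $\alpha$. Condition on such a value of $(F,N^+,N^-)$.

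Let $w^j$ equal $N^-$ on blocks $1,\dots,j$ and zero elsewhere. Let $\tilde w^j$ be $w^j$ with its entries on block $j$ replaced by $N^+/6$. Under $P_{j,\sigma}$, the restriction $\hat f^j$ of the estimate maximizes $\sum_\alpha\tilde w^j_\alpha\sigma_\alpha f_\alpha$ over $F$.

For $\alpha$ in block $j$, let $\pi_\alpha$ be the conditional probability that $\hat f^j_\alpha\ne\sigma_\alpha$, and put
$$u_\alpha=N^-_\alpha-N^+_\alpha/6\in[\bar N/4,\,3\bar N/2].$$
Evaluating the maximum that defines $\Phi(w^j)$ at $\hat f^j$, and then using monotonicity, gives
$$\Phi(w^j)\ \ge\ \Phi(\tilde w^j)+\sum_{\alpha\in\text{block }j}u_\alpha(1-2\pi_\alpha)\ \ge\ \Phi(w^{j-1})+\sum_{\alpha\in\text{block }j}u_\alpha(1-2\pi_\alpha).$$
Summing over $j$ yields
$$\sum_\alpha u_\alpha(1-2\pi_\alpha)\le\Phi(w^m)\le\tfrac32\bar NJ\rho(F)\le\bar NJ/8 .$$
The left side is at least $\bar NJ/4-3\bar N\sum_\alpha\pi_\alpha$. Hence $\sum_\alpha\pi_\alpha\ge J/24$.

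The expected regret, averaged over $j$ and $\sigma$, is consequently at least
$$\frac14\cdot\frac1m\cdot\frac1{6J}\cdot\frac J{24}=\frac1{576\,m}.$$
Both cases give a universal multiple of $1/m$, which proves the theorem. ∎

*Proof of Theorem 3.3.* Let $m=2\lceil n^{1/3}\rceil$. Let $X_1$ be uniform on the $2m$ vertices of a right prism over a regular $m$-gon. Call the lower vertices $A_1,\dots,A_m$ in cyclic order, and let $B_j$ lie above $A_j$. The outcome is zero if $d_1=0$. We identify each vertex with its history after $d_1=1$. A clause then assigns a constant treatment to the vertices in a halfspace. Note that $\omega_2=4$.

*Case 1: $\lambda_n>1/(4m)$.* Let $Y_2=-1\{d_2=+1\}$ at the lower vertices and $Y_2=1\{d_2=+1\}/(16m)$ at the upper ones. Every list has $U_{n2}\le1/(4m)<\lambda_n$, while the constant $-1$ has $U_{n2}=0$. The maximizer therefore has no clause.

With probability tending to one, the constant $+1$ has a negative criterion, so $\hat f_2\equiv-1$ and $W(\hat f)=0$. Treating only the upper vertices and then assigning $+1$ is optimal among all DTRs and gives welfare $1/(32m)$.

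*Case 2: $\lambda_n\le1/(4m)$.* Let $Y_2=-1\{d_2\ne(-1)^j\}$ at $A_j$. Let $Y_2=d_2\zeta$ at $B_j$, with $\zeta$ as in Lemma B.2 for $\bar N=n/(8m)$. With probability tending to one, each $A_j$ has at least $n/(16m)$ observations with each second treatment, and each $B_j$ has between $\bar N$ and $3\bar N$ observations. Condition on covariates and treatments with these properties.

Each lower vertex not assigned $(-1)^j$ reduces the criterion by at least $1/(4m)\ge\lambda_n$. A halfspace meets the lower vertices in an arc, so a list with $k$ clauses has at most $2k$ sign changes around that polygon. It therefore misassigns at least $m/2-k$ lower vertices. The contribution of the lower vertices, net of the penalty, is at most $-\lambda_nm/2$.

This value is attained by any list with default $+1$ and one clause for each odd $j$, where that clause assigns $-1$ either to $\{A_j\}$ or to $\{A_j,B_j\}$. Both sets can be cut off by a halfspace. Hence the maximizer does at least as well on the upper vertices as every assignment in
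$$F=\{f\in\{\pm1\}^m:f_j=+1\text{ for even }j\}.$$
Since $\rho(F)=1/2$, Lemma B.2 shows that it assigns $-1$ to at least $m/19200$ upper vertices in expectation. Each of these costs at least $\eta/(2m)$ relative to treating only the upper vertices and then assigning $+1$, which is again optimal among all DTRs. Finally, $\bar N\le m^2$ gives $\eta\ge1/(300m)$. ∎

## C Proof of Theorem 4.1

The sample-size condition states that $\varepsilon\le M/(12T)$. We use the identity $\varepsilon^2=Mb\Lambda/n$ throughout.

Let $p=\prod_t|\tilde{\mathcal G}_t|$ and $\xi=\delta/(20T)$. Sauer's lemma gives $p\le(n+1)^V$, so $pe^{-\Lambda}\le\xi\le1/2$. At each stage there are at most $p$ clauses and at most $p^{k+1}$ lists with $k$ clauses. Since $\lambda/\tau\ge2\Lambda$ and $U_{nt}$ is bounded, the weights in (3) are summable.

**Step 1: Reduction to finite classes.** We use the following result of Blumer et al. (1989). Suppose that a family of sets induces at most $N$ subsets on any $2n$ points, and that $nx\ge8$. Then the probability that some member of measure greater than $x$ contains none of $n$ i.i.d. points is at most $2N2^{-nx/2}$.

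Apply this to the disagreement sets of pairs of rules in $\mathcal G_t$, with $N=(2n+1)^{2V}$ and $x=6\Lambda/n$. Except with probability $2T\xi^2\le T\xi$, every $g_t\in\mathcal G_t$, at every stage, has a representative $\tilde g_t\in\tilde{\mathcal G}_t$ with
$$\Pr\{g_t(H_t)\ne\tilde g_t(H_t)\}\le6\Lambda/n .$$
Replacing any number of components of a DTR by their representatives then changes each $U_t$ by at most
$$2b\cdot6T\Lambda/n=12T\varepsilon^2/M\le\varepsilon . \tag{4}$$
From now on, condition on the observations set aside and suppose that this event holds.

**Step 2: No clause has a large empirical gain.** Condition on the data and on $\hat f_{t+1:T}$. Let $w(\ell)$ be the weight in (3), and fix a clause $g_{1:t}$ from the finite classes. Prepending this clause is an injective map from $\tilde{\mathcal L}_t$ into itself, and it increases length by one. Therefore
$$E\exp\left\{\frac{G_t(g_{1:t};\hat f)-\lambda}{\tau}\right\}=\frac{\sum_\ell w(g_{1:t}\triangleright\ell)}{\sum_\ell w(\ell)}\le1 .$$
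By Markov's inequality, $G_t(g_{1:t};\hat f)>\lambda+\varepsilon$ has probability at most $e^{-\Lambda}$.

Take a union bound over stages and clauses, and apply Lemma A.1. Except with probability $T\xi$,
$$W_n(\tilde g)-W_n(\tilde g_{1:t-1},\hat f_{t:T})\le T(\lambda+\varepsilon)\quad\text{for all }t\text{ and all }\tilde g\in\textstyle\prod_s\tilde{\mathcal G}_s . \tag{5}$$

**Step 3: The draws do not overfit.** Replacing one observation changes $U_{nt}$ by at most $2b/n$ at any fixed arguments. It thus changes each conditional probability in (3) by a factor of at most $\exp\{4b/(n\tau)\}$. The joint probability $\pi(f\mid Z_{1:n})$ of drawing the lists $f_{1:T}$ changes by a factor of at most $e^\theta$, where
$$\theta=\frac{4Tb}{n\tau}=\frac{4T\varepsilon}{M}\le\frac13 .$$

Let $\pi_i=E[\pi(f\mid Z_{1:n})\mid Z_{1:i}]$. By Bayes' rule, the law of $Z_i$ given $\hat f=f$ and $Z_{1:i-1}$ has density $\pi_i/\pi_{i-1}$ with respect to $P$. This density lies in $[e^{-\theta},e^\theta]$.

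Let $\phi$ be any function determined by $f$, with $|\phi|\le b$ and $P|\phi|\le M$. Put $a=\varepsilon/(Mb)=\Lambda/(n\varepsilon)$, so that $ab\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$
\begin{aligned}
E\big[e^{a\phi(Z_i)}\mid\hat f=f,Z_{1:i-1}\big]
&\le1+a\{P\phi+(e^\theta-1)M\}+a^2e^\theta bM\\
&\le\exp\{a(P\phi+5T\varepsilon+2\varepsilon)\}.
\end{aligned}
$$
The last line uses $e^\theta-1\le5\theta/4$ and $e^\theta\le2$. Iterating over $i$, applying Markov's inequality, and repeating the argument for $-\phi$ gives
$$\Pr\big\{|P_n\phi-P\phi|>(5T+3)\varepsilon\ \big|\ \hat f=f\big\}\le2e^{-\Lambda}.$$

By (1), this applies to $\phi=\psi_1(\tilde g_{1:t-1},f_{t:T})$ for $t=1,\dots,T+1$. There are at most $(T+1)p$ such functions. Except with probability $2(T+1)\xi\le3T\xi$, therefore,
$$|W_n-W|\le(5T+3)\varepsilon\quad\text{at every }(\tilde g_{1:t-1},\hat f_{t:T}),\quad1\le t\le T+1 . \tag{6}$$
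Combining (4), (5), and (6), and using $T\ge2$,
$$\mathcal R(\hat f)\le2\varepsilon+T(\lambda+\varepsilon)+2(5T+3)\varepsilon\le T(\lambda+15\varepsilon).$$
This proves (i).

**Step 4: Length of the lists.** Fix a rule $g_t^0\in\tilde{\mathcal G}_t$ for each $t$. If the first-best assumption holds and $t\ge2$, take the representative of $g_t^*$. Write $k_t=|\hat f_t|$ and consider the inequality
$$U_{nt}(\hat f_{t:T})-\lambda k_t\ \ge\ U_{nt}(g_t^0,\hat f_{t+1:T})-(k_t+1)\varepsilon . \tag{7}$$
Comparison with the weight of $g_t^0$ shows that a list with $k$ clauses that violates (7) is drawn with probability at most $e^{-(k+1)\Lambda}$. Summing over lists and stages, (7) holds for all $t$ except with probability $T\sum_{k\ge0}\xi^{k+1}\le2T\xi$. It implies
$$k_t\le\frac{2b+\varepsilon}{\lambda-\varepsilon}\le\frac{3b}{\varepsilon},$$
which proves (ii).

**Step 5: The first-best case.** Put $\varepsilon'=\varepsilon/\sqrt\kappa=b\sqrt{\Lambda/n}$. There are at most $p^{k+1}$ choices of a stage-$t$ list with $k$ clauses together with later rules from the finite classes. By Hoeffding's inequality, except with probability $4T\xi$, all such choices satisfy
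$$|U_{nt}-U_t|\le\varepsilon'\sqrt{2(k+1)} \tag{8}$$
simultaneously over $t$ and $k$.

For $t\ge2$, let $\Delta_t=U_t(g^*_{t:T})-U_t(\hat f_{t:T})$, and set $\Delta_{T+1}=0$. The conditional mean of $\psi_t(f_{t:T})$ given $H_t$ is $\omega_{t-1}$ times the conditional value of that continuation. The first-best assumption therefore gives
$$E[\psi_t(g^*_{t:T})-\psi_t(f_{t:T})\mid H_t]\ge0$$
for every admissible $f$. In particular, $\Delta_t\ge0$. The same inequality at stage $t+1$, with the convention $\psi_{T+1}=0$, gives
$$U_t(g^*_{t:T})-U_t(g_t^*,\hat f_{t+1:T})=P\Big[1\{D_t=g_t^*(H_t)\}\big\{\psi_{t+1}(g^*_{t+1:T})-\psi_{t+1}(\hat f_{t+1:T})\big\}\Big]\le\Delta_{t+1}.$$

We argue by downward induction on $t\ge2$. Suppose that $k_s=0$ for all $s>t$ and that $\Delta_{t+1}\le5(T-t)\varepsilon'$. Combining the last display with (4), (7), and (8) gives
$$
\begin{aligned}
0\le\Delta_t&\le\Delta_{t+1}+\varepsilon+\sqrt2\,\varepsilon'+(k_t+1)\varepsilon+\sqrt{2(k_t+1)}\,\varepsilon'-\lambda k_t\\
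&\le\Delta_{t+1}+5(k_t+1)\varepsilon'-\lambda k_t .
\end{aligned}
$$
If $k_t\ge1$, this implies $\lambda\le5(T-t+2)\varepsilon'\le5T\varepsilon'$, contrary to $\lambda\ge6T\varepsilon'$. Hence $k_t=0$ and $\Delta_t\le5(T-t+1)\varepsilon'$, which completes the induction. A first-stage list always acts as a member of $\mathcal G_1$, so $\hat f\in\mathcal G$. This proves (iii).

The exceptional probabilities in Steps 1–5 sum to at most $11T\xi<\delta$. ∎
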